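\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{FIRE Revisited: A Short Convergence Proof for Q-Learning with Importance Sampling of Rare Events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Server failures in edge computing are too rare for a reinforcement learning agent to observe often. The FIRE-ImRE algorithm of Siew et al.\ oversamples them and corrects its Q-learning updates with importance weights. These weights can exceed one, so the usual deterministic bound on the iterates is lost, and the existing proof of convergence to optimality relies on general stochastic approximation theorems. We give a direct proof of less than a page. We divide the noise by the running maximum of the error and sum by parts once. This yields a single inequality, from which boundedness and convergence each follow in a few lines. The only limit theorem used is that an $L^2$-bounded martingale converges. The same argument proves the theorem of Jaakkola, Jordan and Singh on which the original analysis rests.
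\end{abstract}

\section{Introduction}
\label{sec:intro}

An edge computing operator must decide where to place services and their backups as users move. Reinforcement learning (RL) can make these decisions, but it sees few examples of the server failures that make backups worthwhile. Siew et al.~\cite{fire} address this with FIRE-ImRE, a tabular Q-learning algorithm trained in a simulator. The simulator adaptively changes the failure rate, and each learning target is multiplied by a likelihood ratio. Their main theorem \cite[Theorem 4]{fire} states that the iterates converge to the optimal action values $Q^*$ of the \emph{true} system. A companion result \cite[Theorem 2]{fire} states that the iterates are bounded with probability~1.

\subsection{Challenges: Importance Weights and Stability}

In ordinary Q-learning with discount factor $\gamma<1$, a large enough cube is invariant under every update, so the noise is bounded from the outset. An importance weight $w$ replaces $\gamma$ by $\gamma w$. If a failure rate of $0.01$ is simulated at rate $1/2$, a normal transition has weight $1.98$, and $\gamma w>1$ for the usual discount factors. The update is then contractive only on average.

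This creates a circularity: \emph{the noise is controlled by the size of the iterates, and the iterates are controlled only if the noise averages out.} In \cite{fire}, this difficulty is passed to theorems of Tsitsiklis~\cite{tsitsiklis} and of Jaakkola, Jordan and Singh~\cite{jjs}.

\subsection{Approach: Summation by Parts with a Running Maximum}

Let $G_t$ be the largest error up to time $t$, or $1$ if that is larger. After division by $G_t$ the noise has bounded variance, so its stepsize-weighted series converges. To recover the effect of the actual noise on the current iterate, we multiply each term of this series by two factors. One is the running maximum, and the other is the fraction of the term that survives the later updates. \textbf{Both factors are nondecreasing along the series.} One summation by parts therefore shows that all the noise after a late time contributes only a small fraction of $G_t$. The margin $1-\gamma$ absorbs this fraction.

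Our \textbf{contributions} are the following.
\begin{itemize}
\item We prove \textbf{one pathwise inequality} (Lemma~\ref{lem:key}) and deduce from it the \textbf{boundedness and convergence to optimality} of FIRE-ImRE (Theorems~\ref{thm:bounded} and~\ref{thm:main}). Stepsizes, actions and simulated failure rates may all depend on the whole history.
\item We show that the same lines prove the \textbf{general convergence theorem} quoted in \cite{fire} (Corollary~\ref{cor:jjs}).
\item As a supplement, we describe the role of the \textbf{unichain hypothesis} of \cite{fire} (Proposition~\ref{prop:unichain}), which the main proof does not need.
\end{itemize}

Section~\ref{sec:related} reviews earlier proofs, and Section~\ref{sec:model} sets out the model. Section~\ref{sec:proof} contains the entire proof of the main theorem. Section~\ref{sec:ext} gives the two supplementary results, and Section~\ref{sec:conclusion} concludes.

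\section{Background and Related Work}
\label{sec:related}

\textbf{Importance sampling of rare events} in RL was studied for policy evaluation by Frank, Mannor and Precup~\cite{frank}, and was carried over to Q-learning in \cite{fire}. The proofs outlined in \cite{fire} verify that the weighted update is a contraction on average and that its noise is suitably bounded. They then invoke \cite{tsitsiklis} for boundedness and \cite{jjs} for convergence. Our Section~\ref{sec:error} is essentially the same verification. What we simplify is the work done inside the two cited theorems.

\textbf{Asynchronous stochastic approximation} supplies the earlier proofs that apply in this generality. The closest to ours is that of Tsitsiklis~\cite{tsitsiklis}, also presented in \cite[Ch.~4]{ndp} and \cite{light}. It has three stages.
\begin{enumerate}
\item A scalar stochastic approximation lemma controls a family of auxiliary noise processes, restarted at different times.
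\item Boundedness is proved by contradiction and induction. The noise is divided by a piecewise constant scale, which is reset whenever the running maximum exceeds it by a fixed factor.
\item Convergence is proved by a further, nested induction over a shrinking sequence of boxes.
\end{enumerate}
The idea of normalizing the noise by the past size of the iterates is taken from that work. Our observation is that the scale need not be held constant, because monotonicity is enough. This removes the scalar lemma, the resetting rule and both inductions. The proof in \cite{jjs} instead combines Dvoretzky's theorem with a rescaling lemma for scale-invariant processes. The more recent treatment in \cite{kv} builds on the Robbins--Siegmund theorem.

\textbf{Elementary proofs for ordinary Q-learning} include the action-replay argument of Watkins and Dayan~\cite{watkins}, developed in detail by Regehr and Ayoub~\cite{regehr}. It uses the deterministic bound that the importance weights destroy. Belomestny et al.~\cite[Lemma~2]{belomestny} control weighted noise sums by the tails of a convergent martingale, as we do, but their lemma assumes a bounded process. Summation by parts for this purpose is classical: it underlies Kronecker's lemma and is standard in stochastic approximation (see, e.g., \cite{kushner}). The step that we have not found in earlier work is to place the running maximum inside the summation weights, so that the same estimate also proves boundedness.

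\textbf{Drift arguments} can handle noise that grows with the iterates. Nguyen et al.~\cite{nguyen} prove almost sure convergence with a smooth Lyapunov function, and Chandak~\cite{chandak} obtains finite-time bounds by noise averaging and induction. Both use one stepsize sequence common to all coordinates, whereas the theorem considered here allows a different random sequence for each state-action pair.

\section{Q-Learning with Rare Events}
\label{sec:model}

\subsection{System Model}

\textbf{States and transitions.} Consider a Markov decision process (MDP) with finite state and action sets $S$ and $A$, and a set $T\subset S$ of rare event states. From state $s$, a rare event occurs with probability $\epsilon(s)$. The transition law is
\begin{equation}
p(s'|s,a)=
\begin{cases}
\epsilon(s)\,h(s'|s,a), & s'\in T,\\
(1-\epsilon(s))\,h(s'|s,a), & s'\notin T,
\end{cases}
\label{eq:p}
\end{equation}
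where $h(\cdot|s,a)\ge0$ sums to one over each of $T$ and $S\setminus T$. In \cite{fire}, $h$ describes user mobility and service placement. Its particular form plays no role here.

\textbf{Rewards and values.} Rewards $r(s,a,s')$ are negated costs, and $\gamma\in(0,1)$. The optimal action-value function is the unique solution of the Bellman equation~\cite{ndp}
\begin{equation}
Q^*(s,a)=\sum_{s'}p(s'|s,a)\big[r(s,a,s')+\gamma\max_bQ^*(s',b)\big].
\label{eq:bellman}
\end{equation}
Throughout, $\|\cdot\|$ is the maximum norm.

\subsection{The FIRE-ImRE Update}

Fix $\delta\in(0,1/2)$. Let $\F_t$ be the history just before $s_{t+1}$ is drawn. It determines the table $Q_t$, the pair $(s_t,a_t)$, a stepsize $\alpha_t\ge0$, and a simulated failure rate $\hat\epsilon_t\in[\delta,1-\delta]$. The initial table is arbitrary. Given $\F_t$, the simulator draws $s_{t+1}$ from \eqref{eq:p} at $(s_t,a_t)$, with $\hat\epsilon_t$ in place of $\epsilon(s_t)$. It then sets
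\begin{align*}
w_t&=
\begin{cases}
\epsilon(s_t)/\hat\epsilon_t, & s_{t+1}\in T,\\
(1-\epsilon(s_t))/(1-\hat\epsilon_t), & s_{t+1}\notin T,
\end{cases}\\
Z_t&=w_t\big[r(s_t,a_t,s_{t+1})+\gamma\max_bQ_t(s_{t+1},b)\big].
\end{align*}
For $i\in S\times A$, put $\alpha_t(i)=\alpha_t$ if $i=(s_t,a_t)$, and $\alpha_t(i)=0$ otherwise. The update is
\begin{equation}
Q_{t+1}(i)=(1-\alpha_t(i))\,Q_t(i)+\alpha_t(i)\,Z_t .
\label{eq:update}
\end{equation}

Algorithm~1 of \cite{fire} is a special case. It chooses actions $\beta$-greedily, and obtains $\hat\epsilon_t$ by clipping a ratio of running estimates to $[\delta,1-\delta]$. We use only two properties of the weights. For any $f:S\to\mathbb{R}$ determined by $\F_t$,
\begin{equation}
\begin{gathered}
0\le w_t\le1/\delta,\\
\E[w_tf(s_{t+1})\mid\F_t]=\sum_{s'}p(s'|s_t,a_t)f(s').
\end{gathered}
\label{eq:weights}
\end{equation}
The identity holds because the simulated probability of each $s'$, times its weight, is $p(s'|s_t,a_t)$.

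\textbf{Stepsize conditions.} The two usual conditions are that, with probability 1, for every pair $i$,
\begin{align}
\textstyle\sum_t\alpha_t(i)^2&<\infty, \tag{S1}\label{S1}\\
\textstyle\sum_t\alpha_t(i)&=\infty. \tag{S2}\label{S2}
\end{align}
These are the componentwise conditions of \cite[Theorem~4]{fire}.\footnote{The first is printed there with ``$\le\infty$''. The intended strict inequality appears in \cite[Corollary~3]{fire}, from which that theorem is derived.} We will not need its further hypotheses that $\alpha_t\le1$ and that the MDP is unichain.

\section{Convergence in the Presence of Importance Weights}
\label{sec:proof}

In this section, we write down the error recursion, prove the key inequality, and deduce the two theorems. We use Doob's theorem in its simplest form: \emph{a martingale $(M_t)$ with $\sup_t\E[M_t^2]<\infty$ converges to a finite limit with probability 1} \cite[Sec.~12.1]{williams}.

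\subsection{The Error Recursion}
\label{sec:error}

Let $\Delta_t=Q_t-Q^*$, $Y_t=Z_t-Q^*(s_t,a_t)$ and $m_t=\E[Y_t\mid\F_t]$. By \eqref{eq:bellman} and \eqref{eq:weights},
\[
m_t=\gamma\sum_{s'}p(s'|s_t,a_t)\big[\max_bQ_t(s',b)-\max_bQ^*(s',b)\big].
\]
Each bracket is at most $\|\Delta_t\|$ in absolute value. Using also $w_t\le1/\delta$, and setting $C=(\|r\|+2\|Q^*\|+1)/\delta$, we get
\begin{equation}
|m_t|\le\gamma\|\Delta_t\|,\qquad |Y_t|\le C\max\{1,\|\Delta_t\|\}.
\label{eq:bounds}
\end{equation}
Define the running maximum and the normalized noise by
\[
G_t=\max\{1,\|\Delta_0\|,\dots,\|\Delta_t\|\},\qquad
\xi_t=\frac{Y_t-m_t}{G_t}.
\]
Since $G_t$ is $\F_t$-measurable,
\begin{equation}
\E[\xi_t\mid\F_t]=0,\qquad \E[\xi_t^2\mid\F_t]\le C^2 .
\label{eq:noise}
\end{equation}
The update \eqref{eq:update} becomes
\begin{equation}
\Delta_{t+1}(i)=(1-\alpha_t(i))\Delta_t(i)+\alpha_t(i)(m_t+G_t\xi_t).
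\label{eq:rec}
\end{equation}

\subsection{The Key Inequality}

Write $P_{n,t}(i)=\prod_{k=n}^{t-1}(1-\alpha_k(i))$, with $P_{t,t}(i)=1$.

\begin{lemma}
\label{lem:key}
Assume \eqref{S1}. With probability 1 there are nonnegative numbers $\eta_n\to0$ such that, for all large $n$, all $t\ge n$ and all $i$,
\begin{equation}
|\Delta_t(i)|\le P_{n,t}(i)\,G_n+\gamma\max_{n\le k\le t}\|\Delta_k\|+\eta_nG_t
\label{eq:key}
\end{equation}
and $0\le P_{n,t}(i)\le1$.
\end{lemma}

\begin{proof}
The sums $M_t(i)=\sum_{k<t}\alpha_k(i)\xi_k$ converge with probability 1. Indeed, for an integer $N$, keep only the terms with $\sum_{j\le k}\alpha_j(i)^2\le N$. This condition is $\F_k$-measurable, so by \eqref{eq:noise} we obtain a martingale with second moments at most $C^2N$, which converges. By \eqref{S1}, on almost every path some $N$ keeps all the terms. Hence
\[
\eta_n:=\max_i\sup_{k,t\ge n}|M_t(i)-M_k(i)|\longrightarrow0 .
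\]

The rest of the argument concerns a fixed path. By \eqref{S1}, for large $n$ we have $\alpha_k(i)\le1$ for all $k\ge n$ and all $i$. The case $t=n$ is trivial, so fix $t>n$ and $i$, and abbreviate $P_k=P_{k,t}(i)$ and $M_k=M_k(i)$. Then
\[
0\le P_n\le\dots\le P_t=1,\qquad P_{k+1}\alpha_k(i)=P_{k+1}-P_k .
\]
Multiply \eqref{eq:rec} at time $k$ by $P_{k+1}$ and sum over $n\le k<t$. With $b_k=P_{k+1}G_k$, this gives
\begin{align*}
\Delta_t(i)=P_n\Delta_n(i)&+\sum_{k=n}^{t-1}(P_{k+1}-P_k)\,m_k\\
&+\sum_{k=n}^{t-1}b_k\,(M_{k+1}-M_k).
\end{align*}
The coefficients $P_{k+1}-P_k$ are nonnegative and sum to at most one. So, by \eqref{eq:bounds}, the first two terms are bounded in absolute value by the first two terms of \eqref{eq:key}. For the third, set $b_{n-1}=0$ and sum by parts:
\[
\sum_{k=n}^{t-1}b_k(M_{k+1}-M_k)=\sum_{k=n}^{t-1}(b_k-b_{k-1})(M_t-M_k).
\]
Both $P_{k+1}$ and $G_k$ are nonnegative and nondecreasing in $k$, so $b_k-b_{k-1}\ge0$. The last sum is therefore at most $\eta_nb_{t-1}=\eta_nG_{t-1}\le\eta_nG_t$ in absolute value.
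\end{proof}

\subsection{Boundedness and Convergence}

We first obtain \cite[Theorem~2]{fire}, for which square summability alone is enough.

\begin{theorem}
\label{thm:bounded}
Under \eqref{S1}, the iterates $Q_t$ of FIRE-ImRE are bounded with probability 1.
\end{theorem}

\begin{proof}
Fix $n$ so large that Lemma~\ref{lem:key} applies and $\rho:=\gamma+\eta_n<1$. For $n\le k\le t$, inequality \eqref{eq:key} gives $\|\Delta_k\|\le G_n+\rho G_k\le G_n+\rho G_t$. The other entries in the maximum defining $G_t$ are at most $G_n$. Thus $G_t\le G_n+\rho G_t$, that is, $G_t\le G_n/(1-\rho)$ for all $t\ge n$.
\end{proof}

The main theorem, \cite[Theorem~4]{fire}, follows by taking limits in the same inequality.

\begin{theorem}
\label{thm:main}
Under \eqref{S1} and \eqref{S2}, with probability 1, $Q_t\to Q^*$, and for all large $t$ every policy that is greedy for $Q_t$ is optimal for the true system.
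\end{theorem}

\begin{proof}
By Theorem~\ref{thm:bounded}, $G=\sup_tG_t$ and $L=\limsup_t\|\Delta_t\|$ are finite. For each large $n$, \eqref{S2} gives $P_{n,t}(i)\le\exp(-\sum_{k=n}^{t-1}\alpha_k(i))\to0$ as $t\to\infty$. There are finitely many pairs $i$, so \eqref{eq:key} yields
\[
L\le\gamma\sup_{k\ge n}\|\Delta_k\|+\eta_nG .
\]
Letting $n\to\infty$ gives $L\le\gamma L$, so $L=0$. Finally, each of the finitely many strict inequalities $Q^*(s,a)<\max_bQ^*(s,b)$ eventually holds for $Q_t$ as well. From then on, only optimal actions are greedy.
\end{proof}

\section{General Processes and Unichain Systems}
\label{sec:ext}

The proof of the main theorem is complete. This section records two further consequences of the argument.

\subsection{General Contractive Processes}

After Section~\ref{sec:error}, we made no use of the MDP in proving $\Delta_t\to0$. We therefore also obtain the theorem of \cite{jjs}, in the form used in \cite[Corollary~3]{fire}.

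\begin{corollary}
\label{cor:jjs}
Let $i$ range over a finite set, and let $(\F_t)$ be a filtration. Let $\Delta_t(i)$ and $\alpha_t(i)\ge0$ be $\F_t$-measurable, and let $Y_t(i)$ be $\F_{t+1}$-measurable. Suppose that, for constants $\gamma\in(0,1)$ and $K$,
\begin{gather*}
\Delta_{t+1}(i)=(1-\alpha_t(i))\Delta_t(i)+\alpha_t(i)Y_t(i),\\
|\E[Y_t(i)\mid\F_t]|\le\gamma\|\Delta_t\|,\\
\operatorname{var}[Y_t(i)\mid\F_t]\le K(1+\|\Delta_t\|^2).
\end{gather*}
Then \eqref{S1} and \eqref{S2} imply $\Delta_t\to0$ with probability 1.
\end{corollary}

\begin{proof}
Define $G_t$ as before, and put $m_t(i)=\E[Y_t(i)\mid\F_t]$ and $\xi_t(i)=(Y_t(i)-m_t(i))/G_t$. Then $|m_t(i)|\le\gamma\|\Delta_t\|$, and \eqref{eq:noise} and \eqref{eq:rec} hold for each $i$, with $C^2=2K$. The proofs of Lemma~\ref{lem:key}, of Theorem~\ref{thm:bounded} and of $L=0$ use only these facts, one coordinate at a time.
\end{proof}

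\subsection{The Unichain Hypothesis}

Condition \eqref{S2} requires every pair to be visited infinitely often. The unichain hypothesis is useful for verifying this condition for a given stepsize schedule, as we now show by a standard blocking argument.

Suppose that, for failure rates in $(\delta,1-\delta)$, every deterministic stationary policy has a single recurrent class. Draw an edge $s\to s'$ whenever $h(s'|s,a)>0$ for some $a$. Each closed communicating class of this graph contains a recurrent class of every such policy. Hence there is exactly one closed communicating class $R$, and every state has a path to every state of $R$. Suppose also that actions are $\beta$-greedy as in \cite{fire}: with a fixed probability $1-\beta>0$, the action is drawn uniformly from $A$.

\begin{proposition}
\label{prop:unichain}
In this setting, let $c_t\ge0$ be deterministic, with $\sum_tc_t=\infty$ and $\sum_tc_t^2<\infty$. Suppose that either
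\begin{itemize}
\item[(a)] $\alpha_t=c_t$ and $(c_t)$ is nonincreasing, or
\item[(b)] $\alpha_t=c_\nu$, where $\nu$ counts the earlier visits to $(s_t,a_t)$.
\end{itemize}
Then, with probability 1, the trajectory eventually stays in $R$ and $Q_t\to Q^*$ on $R\times A$.
\end{proposition}

\begin{proof}
Condition \eqref{S1} is immediate. Fix $i=(s,a)\in R\times A$, put $d=|S|$, and let $I_j$ indicate a visit to $i$ during timeslots $jd+1,\dots,(j+1)d$. Whatever $s_{jd+1}$ is, a path of at most $d-1$ edges leads from it to $s$. The algorithm may follow this path and then choose $a$, so
\[
\E[I_j\mid\F_{jd}]\ge\big(\delta h_{\min}(1-\beta)/|A|\big)^d>0,
\]
where $h_{\min}$ is the least positive value of $h$. Let $u_j\ge0$ be deterministic with $\sum_ju_j=\infty$ and $\sum_ju_j^2<\infty$. By Doob's theorem, $\sum_ju_j(I_j-\E[I_j\mid\F_{jd}])$ converges, and hence $\sum_ju_jI_j=\infty$, with probability 1.

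In case (a), monotonicity allows the choice $u_j=c_{(j+1)d}$ and gives $\sum_t\alpha_t(i)\ge\sum_ju_jI_j=\infty$. In case (b), the choice $u_j=1/(j+1)$ shows that $i$ is visited infinitely often, so $\sum_t\alpha_t(i)=\sum_\nu c_\nu=\infty$. Thus \eqref{S2} holds on $R\times A$. In particular, the trajectory enters $R$, which it cannot leave.

Since $R$ is closed, whenever $s_t\in R$ the bounds \eqref{eq:bounds} hold with $\Delta_t$ restricted to $R\times A$. Now apply Corollary~\ref{cor:jjs} on $R\times A$, with $Y_t(i)=Y_t$ if $i=(s_t,a_t)$ and $Y_t(i)=0$ otherwise.
\end{proof}

When all states communicate, $R=S$. In general the restriction to $R$ is unavoidable, because a unichain MDP can have a state that is never visited, whose entries keep their arbitrary initial values. This is also why the stepsize conditions in the main theorem must be imposed pair by pair.

\section{Conclusion}
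\label{sec:conclusion}

Importance weights let Q-learning train on frequent simulated failures, but they remove the deterministic bound on its iterates. We showed that this difficulty can be handled without stochastic approximation theory. Because the running maximum of the error is monotone, it can be divided out of the noise and restored by one summation by parts. The resulting inequality gives both the boundedness and the convergence to optimality of FIRE-ImRE, and it proves the general theorem of Jaakkola, Jordan and Singh as well.

\end{document}
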